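# Convergent Bounds for Convex Stochastic Programs with Bounded, Arbitrarily Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic bounds for convex multistage stochastic programs (MSP) with expected value constraints, compact decision sets and bounded data. Relatively complete recourse is not required. For costs concave in the data and constraints jointly convex in decisions and data, Kuhn obtained convergent bounding scenario trees when the data are a linear transformation of serially independent noise. We remove every assumption on the interstage dependence. In exchange, the support of the data must lie in the interior of the domain of the problem functions, or these functions must be Lipschitz in the data. The lower bounds always converge. Under strict feasibility, the upper bounds converge too, the gap obeys an explicit estimate, and a feasible near-optimal policy is obtained. For a fixed horizon, the trees have polynomial size if the data are Lipschitz functions of bounded independent noise. In general, our size estimate is a tower of exponentials. With safety margins computed from a modulus of continuity, we also obtain convergent bounds for strictly feasible problems with random technology and recourse matrices.

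**Key words.** stochastic programming, bounds, interstage dependence, expected value constraints, bicausal couplings

## 1 Introduction

A multistage stochastic program (MSP) describes a sequence of decisions taken while a random data process is gradually observed. To solve it numerically, one usually replaces this process by a finite scenario tree. The replacement changes both the distribution of the data and the information available to the decision maker, and its effect on the optimal value must be controlled.

Epi-convergence [13] and stability estimates [6, 15] provide such control under various regularity conditions. For instance, Pflug and Pichler [16] estimate the tree size needed for a given nested distance when the transition kernels are Lipschitz. Bounding schemes pursue a different goal. They construct two trees whose optimal values enclose the true one, so that the error can be read off after solving two finite problems. These schemes descend from the inequalities of Jensen and Edmundson–Madansky; see the survey [11]. Multistage versions include the barycentric trees of Frauendorfer [5], the algorithm of Casey and Sen [4], and the generalized bounds of Kuhn [7], which accommodate certain nonlinear models such as lognormal processes. Maggioni and Pflug [10] derive bounds from stochastic dominance, under structural assumptions on the process and the problem.

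The work closest to ours is Kuhn's article [9], which builds on [8]. It allows constraints on conditional expectations, including integrated chance constraints and conditional value-at-risk constraints, and it does not need relatively complete recourse. Its main result, Theorem 6.6, establishes convergence of the bounds for strictly feasible problems. The trees are available when the data process is *admissible*, that is, a non-anticipative linear image of a serially independent process. The conclusions of [9] observe that the scheme appears to be confined to this class. They also leave open the treatment of random technology matrices.

There is a real obstacle to removing admissibility. The proof in [9] needs trees that approach the data in $\mathcal L^\infty$ and are compatible with the flow of information. Section 7 exhibits a two-stage process for which no such trees exist. Density of finite trees in the adapted Wasserstein distance [2] does not close this gap. It gives no sign for the error, and it ignores rare events, which can determine the feasible set when recourse is incomplete.

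The main goal of this article is to show that the bounding scheme nevertheless works under **arbitrary interstage dependence** (Theorem 6.4). We keep the convexity and compactness conditions of [9]. We add that the problem functions are defined slightly beyond the support of the data, which can always be arranged if they are Lipschitz in the data. The transition kernels need not be continuous, monotone or Markovian. One sequence of trees serves all problems driven by the given process. Its lower bounds converge without any constraint qualification. Under strict feasibility, we bound the gap explicitly, uniformly over all processes and independently of the numbers of decisions and constraints. Theorem 6.7 treats random technology and recourse matrices by means of explicit margins.

The central step is to let the tree lose track of the true process with small probability, and then to remove the resulting bias exactly. Several ingredients are borrowed. Our backward labelling is a rounded version of the nested distribution [14], or information process [2]. The couplings are bicausal in the sense of [1]. Transition probabilities are split into a minorant and a remainder as in [12], and the use of rescaling and biased signs recalls randomized response [17]. The bounding inequalities and the policy in Section 5 are due to Kuhn [8, 9]. To our knowledge, the existence and convergence of bounding trees under arbitrary dependence are new.

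Section 2 states the problem, and Section 3 embeds it into a parametric family. The trees are constructed in Section 4. Section 5 recalls why they yield bounds, and Section 6 proves convergence. Section 7 contains examples, and Section 8 concludes.

## 2 Problem Formulation

Let $(\Omega,\Sigma,P)$ carry a filtration $\mathbb F=\{\mathcal F_t\}_{t=0}^T$ with $\mathcal F_0$ trivial. The data process $\zeta=(\eta,\xi)$ is adapted to $\mathbb F$ but need not generate it. For $t=1,\dots,T$, the vector $\zeta_t=(\eta_t,\xi_t)$ takes values in a product $Z_t=\Theta_t\times\Xi_t$ of compact convex sets. We write $\Theta$, $\Xi$ and $Z\subset\mathbb R^d$, $d\ge1$, for the corresponding products over all stages. Throughout, $|\cdot|$ is the maximum norm, and units are chosen so that $Z$ has diameter at most 1.

Given a nonempty set $X\subset\mathbb R^{n_1}\times\dots\times\mathbb R^{n_T}$, let $X(\mathbb F)$ be the set of adapted processes $x=(x_1,\dots,x_T)$ that lie in $X$ almost surely. We consider

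$$
\underset{x\in X(\mathbb F)}{\text{minimize}}\ \ \mathrm E\,c(x,\eta)
\quad\text{s.t.}\quad \mathrm E\big(f_t(x,\xi)\mid\mathcal F_t\big)\le0\ \text{ a.s.},\quad t=1,\dots,T. \tag{$\mathcal P$}
$$

The functions $f_t$ are vector-valued, and inequalities are understood componentwise. The following conditions are those of [9], except that $X$ need not be a product.

- **(C1)** $c$ is continuous on $X\times\Theta$, convex in $x$ and concave in $\eta$.
- **(C2)** Each $f_t$ is continuous and jointly convex on $X\times\Xi$.
- **(C3)** $X$ is convex and compact.
- **(C4)** For some $\gamma>0$, some $x\in X(\mathbb F)$ satisfies $\mathrm E(f_t(x,\xi)\mid\mathcal F_t)\le-\gamma$ a.s. for all $t$.

In place of admissibility we use a condition on the support alone.

- **(C5)** For some $\rho>0$, every point within distance $\rho$ of the support of $\zeta$ belongs to $Z$.

If some $\Theta_t$ or $\Xi_t$ has empty interior, we use coordinates in its affine hull. Thus (C5) permits a deterministic first stage. Several results need only the following weakening of (C1) and (C2), which allows random technology and recourse matrices.

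- **(C0)** $c$ and all $f_t$ are continuous, and they are convex in $x$.

Conditions (C0) and (C3) are assumed from now on. Let $B$ be a common bound on $|c|$ and all $|f_t|$. By uniform continuity, there is a concave nondecreasing function $\omega$ with $\omega(r)\to0$ as $r\downarrow0$ such that

$$
|c(x,\eta)-c(x,\eta')|\le\omega(|\eta-\eta'|),\qquad
|f_t(x,\xi)-f_t(x,\xi')|\le\omega(|\xi-\xi'|),\qquad
2Br\le\omega(r) \tag{2.1}
$$

for all arguments. If the problem functions are Lipschitz in the data, uniformly in $x$, then $\omega$ can be taken linear.

## 3 Parametric Reformulation

Let $\varphi(r)$ be the infimum of $\mathcal P$ when the right-hand side of every constraint is replaced by $r\in\mathbb R$. Then $\varphi$ is convex and nonincreasing, with values in $[-B,B]\cup\{+\infty\}$, and $\varphi(0)=\inf\mathcal P$.

Changing the probability space, the filtration or the data, while keeping $c$, $f_t$ and $X$, produces another value function. For two value functions and $e\ge0$ we write

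$$
\varphi'\preceq_e\varphi''\quad\text{if}\quad \varphi'(r+e)\le\varphi''(r)+e\ \text{ for all }r\in\mathbb R .
$$

This relation persists when $e$ is increased, and the errors add along a chain of such relations.

**Lemma 3.1.** *We have $\varphi(r)\to\varphi(0)$ as $r\downarrow0$. If (C4) holds, then $\varphi(-r)-\varphi(r)\le4Br/\gamma$ for $0\le r\le\gamma$.*

*Proof.* Let $v$ be any real number larger than $\lim_{r\downarrow0}\varphi(r)$. For $r>0$, consider the policies that are feasible for the right-hand side $r$ and cost at most $v$. They form a nonempty bounded convex subset of $\mathcal L^2$. This set is closed, by dominated convergence along almost surely convergent subsequences, and hence weakly compact. The sets are nested and therefore have a common element. Thus $\varphi(0)\le v$, which together with monotonicity proves the first claim.

Under (C4) we have $\varphi(-\gamma)\le B$. Convexity then gives $\varphi(0)-\varphi(r)\le\varphi(-r)-\varphi(0)\le2Br/\gamma$. $\square$

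Let $\mathbb G$ be the filtration generated by a finite-valued process $\ell$, and let $\mathbb H$ be a larger filtration. We call $\mathbb G$ *immersed* in $\mathbb H$ if the conditional law of $\ell_t$ given $\mathcal H_{t-1}$ is $\mathcal G_{t-1}$-measurable for every $t$; compare [3]. The next lemma records the standard consequences.

**Lemma 3.2.** *Let $\mathbb G$ be immersed in $\mathbb H$.*

1. *If $h$ is $\mathcal G_T$-measurable, then $\mathrm E(h\mid\mathcal H_t)=\mathrm E(h\mid\mathcal G_t)$. If $h$ is bounded and $\mathcal H_t$-measurable, then $\mathrm E(h\mid\mathcal G_T)=\mathrm E(h\mid\mathcal G_t)$.*
2. *If the data are $\mathbb G$-adapted, then $\mathbb G$ and $\mathbb H$ give the same value function.*

*Proof.* By iterated conditioning, the law of $(\ell_{t+1},\dots,\ell_T)$ given $\mathcal H_t$ is $\mathcal G_t$-measurable. Hence $\mathcal H_t$ and $\mathcal G_T$ are conditionally independent given $\mathcal G_t$, which implies assertion 1.

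By the first identity, a $\mathbb G$-adapted policy has the same constraint values under both filtrations. Conversely, if $x\in X(\mathbb H)$, then $x'=\mathrm E(x\mid\mathcal G_T)$ belongs to $X(\mathbb G)$ by the second identity. Jensen's inequality shows that $x'$ costs no more than $x$ and that $\mathrm E(f_t(x',\xi)\mid\mathcal G_t)\le \mathrm E(f_t(x,\xi)\mid\mathcal G_t)$. $\square$

## 4 Discretization

We first classify the histories of the data into finitely many types. Consider a finite rooted tree whose leaves have depth $T$, and write $n^-$ for the parent of a node $n$. Let $k_0,\dots,k_T$ be an $\mathbb F$-adapted random path from the root to a leaf that visits every node with positive probability. For a node $n$ of depth $t\ge1$, define the random variable

$$p(n)=P(k_t=n\mid\mathcal F_{t-1}).$$

Let $a(n)$ and $b(n)$ be its essential infimum and supremum on the event $\{k_{t-1}=n^-\}$.

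**Definition 4.1.** Let $0<\varepsilon\le1$. A tree and a path as above, together with points $z(n)\in Z_t$ for the nodes of each depth $t\ge1$, form an *$\varepsilon$-skeleton* if

- **(S1)** $|\zeta_t-z(k_t)|\le\varepsilon$ a.s. for all $t$;
- **(S2)** $p(n)>0$ a.s. on $\{k_{t-1}=n^-\}$, for every node $n$ of depth $t\ge1$;
- **(S3)** the sum of $b(n)-a(n)$ over the children of any node is at most $\varepsilon$.

Condition (S2) says that histories of the same type have exactly the same possible continuations, however unlikely these may be. It will preserve the induced constraints.

**Lemma 4.2.**

1. *Every data process has an $\varepsilon$-skeleton whose number of leaves is at most a number $N(\varepsilon,T,d)$ independent of the process.*
2. *Suppose that each $\zeta_t$ is a Lipschitz function of $(\nu_1,\dots,\nu_t)$, where $\nu$ is a bounded adapted process of total dimension $d'$ and $\nu_t$ is independent of $\mathcal F_{t-1}$. Then $O(\varepsilon^{-d'})$ leaves suffice.*
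3. *Suppose that, given $\mathcal F_{t-1}$, each $\zeta_t$ has an a.s. strictly positive density $\psi_t(\zeta_1,\dots,\zeta_{t-1};\cdot)$ with respect to a fixed probability measure $\mu_t$. If $\psi_t$ is uniformly Lipschitz in the history, then $O(\varepsilon^{-d})$ leaves suffice.*

*Proof.* In each case we define adapted finite-valued labels. The nodes are the label histories of positive probability. At the root, $p$ is deterministic, so (S2) and (S3) hold there.

For assertion 1, partition each $Z_t$ into at most $K=\lceil1/\varepsilon\rceil^d$ Borel cells of diameter at most $\varepsilon$. The label at stage $T$ is the cell of $\zeta_T$, and we set $K_T=K$. Suppose that the label at stage $t+1$ has been defined and takes values in $\{1,\dots,K_{t+1}\}$. Let $p_1,\dots,p_{K_{t+1}}$ be its conditional probabilities given $\mathcal F_t$, and put $M_t=\lceil K_{t+1}/\varepsilon\rceil$. The label at stage $t$ consists of the cell of $\zeta_t$ and all the integers $\lceil M_tp_i\rceil$. It has at most

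$$K_t=K(M_t+1)^{K_{t+1}}$$

values. This label determines which $p_i$ are positive, and it determines each $p_i$ to within $1/M_t$. Hence (S2) and (S3) hold. Choosing $z(n)$ in the relevant cell gives (S1). We may take $N(\varepsilon,T,d)=K_1\cdots K_T$, which grows like a tower of $T-1$ exponentials.

For the other assertions, let $L\ge1$ be a Lipschitz constant and use cells of diameter at most $\varepsilon/L$. In assertion 2, the label is the cell of $\nu_t$. Then $a(n)=b(n)>0$, and $\zeta_t$ varies by at most $\varepsilon$ within a node. In assertion 3, the label is the cell of $\zeta_t$. The children of a node correspond to the cells $S$ with $\mu_t(S)>0$, and they satisfy $p(n)>0$ and $b(n)-a(n)\le\varepsilon\mu_t(S)$. $\square$

Given an $\varepsilon$-skeleton, we define transition probabilities $\pi(n)$ by normalizing the numbers $b(n)$ over each set of siblings. Put $\lambda=1/(1+\varepsilon)$. Over a set of siblings we have $\sum a(n)\le1\le\sum b(n)$. Condition (S3) therefore implies

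$$
\lambda b(n)\le\pi(n),\qquad \sum a(n)\ge1-\varepsilon . \tag{4.1}
$$

The skeleton, with transition probabilities $\pi$ and data $z$, is a scenario tree. We denote its value function by $\varphi^s$. In general, $\varphi^s(0)$ is neither an upper nor a lower bound on $\inf\mathcal P$. Bounds require the following exact relations.

**Definition 4.3.** A *bounding tree* consists of a filtration $\mathbb G$, generated by a finite-valued process on an extension of the sample space, and a $\mathbb G$-adapted process $\zeta^+$ with values in $Z$, such that

- **(B1)** $\mathrm E(h\mid\mathcal F_T)=\mathrm E(h\mid\mathcal F_t)$ for all $t$ and all $\mathcal G_t$-measurable $h$;
- **(B2)** $\mathrm E(h\mid\mathcal G_T)=\mathrm E(h\mid\mathcal G_t)$ for all $t$ and all bounded $\mathcal F_t$-measurable $h$;
- **(B3)** $\mathrm E(\zeta^+\mid\mathcal F_T)=\zeta$.

Its *scenarios* are the atoms of $\mathcal G_T$ of positive probability. We set $\zeta^-=\mathrm E(\zeta\mid\mathcal G_T)$, which takes values in $Z$ and is $\mathbb G$-adapted by (B2).

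The upper and lower problems $\mathcal P^u$ and $\mathcal P^l$ arise from $\mathcal P$ by using the filtration $\mathbb G$ and the data

$$\zeta^u=(\eta^-,\xi^+)\qquad\text{and}\qquad\zeta^l=(\eta^+,\xi^-),$$

respectively. Both are finite-dimensional convex programs. Conditions (B1)–(B3) imply the relations (4.2) and (4.3) of [9], with $\mathbb G$ in the role of both approximate filtrations.

The next theorem turns any sufficiently fine skeleton into a bounding tree. The number of scenarios grows by a factor that does not depend on $\varepsilon$.

**Theorem 4.4.** *Assume (C5), and consider an $\varepsilon$-skeleton with $N$ leaves, where*

$$\delta:=12\,d\,T^3\sqrt\varepsilon\le\rho .$$

*Then there are a bounding tree with at most $(2d+2)^TN$ scenarios and a $\mathbb G$-adapted path $j$ through the skeleton with the following properties, where $\tilde\zeta_t=z(j_t)$.*

1. *$P(j_t=n\mid\mathcal G_{t-1})=\pi(n)$ for every child $n$ of $j_{t-1}$.*
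2. *$|\zeta^+-\tilde\zeta|\le\delta$ a.s., and $\mathrm E|\zeta^--\tilde\zeta|\le\delta$.*
3. *To every node $n$ of depth $t$ corresponds an atom $C(n)\subset\{j_t=n\}$ of $\mathcal G_t$, with $C(n)\subset C(n^-)$ for $t\ge1$. The probabilities $q(n)=P(C(n)\mid C(n^-))$ lie in $(0,\pi(n)]$ and sum to at least $1-\delta/T$ over each set of siblings. If $n$ is a leaf, then $|\zeta^--\tilde\zeta|\le\delta$ on $C(n)$.*

*Proof.* Put $\theta=\sqrt\varepsilon$. Since $\delta\le\rho\le1$, we have $T\theta\le1/2$. For each $t$ we adjoin

- a mode $m_t$, equal to $0$ with probability $1-\theta$ and to each of $1,\dots,d$ with probability $\theta/d$;
- a coin $\chi_t\in\{0,1\}$ with $P(\chi_t=1)=\lambda$;
- two random variables $V_t$ and $W_t$, uniform on $[0,1)$.

All these variables are mutually independent and independent of $\mathcal F_T$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the adjoined variables up to stage $t$. By independence,

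$$
\mathrm E(h\mid\mathcal F_T)=\mathrm E(h\mid\mathcal F_t)\quad\text{for bounded $\mathcal H_t$-measurable }h. \tag{4.2}
$$

*Step 1: a path that usually follows $k$.* Let $A_t$ be the event that $m_s=0$ and $\chi_s=1$ for all $s\le t$. Starting at the root, we construct $j$ so that $j_t=k_t$ on $A_t$.

For each set of siblings, partition $[0,1)$ into intervals $I(n)$ of lengths $\pi(n)$. On $A_{t-1}$, and for each child $n$ of $j_{t-1}=k_{t-1}$, let $I'(n)$ be the initial segment of $I(n)$ of length $\lambda p(n)$. It exists by (4.1). The union $I'$ of these segments has length $\lambda$. Using $V_t$, we draw a point $U_t$ as follows.

- On $A_t$, it is uniform on $I'(k_t)$.
- On $A_{t-1}\cap\{m_t=0,\ \chi_t=0\}$, it is uniform on $[0,1)\setminus I'$.
- In all other cases, $U_t=V_t$.

Let $j_t$ be the child of $j_{t-1}$ with $U_t\in I(j_t)$.

Given $\mathcal H_{t-1}$ and $m_t$, the point $U_t$ is uniform on $[0,1)$. Indeed, on $A_{t-1}\cap\{m_t=0\}$ it falls into $I'(n)$ with probability $\lambda p(n)$ and outside $I'$ with probability $1-\lambda$. These probabilities are the lengths of the respective sets. On the same event, $A_t$ occurs exactly when $U_t\in I'$.

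*Step 2: removing the bias of order $\theta$.* For a node $n$, let $\bar z(n)\in Z$ be the expected data path of the skeleton under $\pi$, conditional on passing through $n$. Put $D(n)=\bar z(n)-\bar z(n^-)$. Then $|D(n)|\le1$, and $\sum\pi(n)D(n)=0$ over each set of siblings. Define

$$
w=\bar z(j_0)+\sum_{s=1}^T(1-\theta)^{-s}D(j_s).
$$

The stage $t$ block of $D(j_s)$ vanishes for $s>t$, so $w_t$ is a function of $j_t$. Without the factors $(1-\theta)^{-s}$, the right-hand side would telescope to $\tilde\zeta$. Since $(1-\theta)^{-s}-1\le2s\theta$, we obtain

$$|w-\tilde\zeta|\le2T^2\theta. \tag{4.3}$$

To compute $\mathrm E(D(j_s)\mid\mathcal F_T)$, we distinguish three events, all independent of $\mathcal F_T$. If one of $m_1,\dots,m_s$ is nonzero, then $U_s=V_s$. In this case $j_s$ is drawn from $\pi$ with fresh randomness, and the contribution is zero. The event $A_s$ has probability $(1-\theta)^s\lambda^s$, and on it $j_s=k_s$. The remaining event has probability $(1-\theta)^s(1-\lambda^s)$. Consequently,

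$$
\big|(1-\theta)^{-s}\,\mathrm E(D(j_s)\mid\mathcal F_T)-D(k_s)\big|\le2(1-\lambda^s)\le2s\varepsilon .
$$

Summing over $s$ and using (S1), we find that the residual $v=\zeta-\mathrm E(w\mid\mathcal F_T)$ satisfies

$$|v|\le\varepsilon+T(T+1)\varepsilon\le3T^2\varepsilon\quad\text{a.s.} \tag{4.4}$$

It is $\mathbb F$-adapted by (4.2).

*Step 3: removing the residual exactly.* Let $\Delta_s=\mathrm E(v\mid\mathcal F_s)-\mathrm E(v\mid\mathcal F_{s-1})$ and $R=6T^2\varepsilon$, so that $|\Delta_s|\le R$. We write $[i]$ for the $i$th coordinate of a vector in $\mathbb R^d$, and $t(i)$ for the stage to which that coordinate belongs.

If $m_s=0$, put $\sigma_s=0$. If $m_s=i\ge1$, put $\sigma_s=1$ when $W_s<(1+\Delta_s[i]/R)/2$, and $\sigma_s=-1$ otherwise. Define

$$
\zeta^+[i]=w[i]+\mathrm E\,v[i]+\frac{dR}{\theta}\sum_{s=1}^{t(i)}\sigma_s\mathbf 1_{\{m_s=i\}} .
$$

We have $\mathrm E(\sigma_s\mathbf 1_{\{m_s=i\}}\mid\mathcal F_T)=\theta\Delta_s[i]/(dR)$. Since $v$ is adapted, we also have $\mathrm E\,v[i]+\sum_{s\le t(i)}\Delta_s[i]=v[i]$. Hence $\mathrm E(\zeta^+\mid\mathcal F_T)=\mathrm E(w\mid\mathcal F_T)+v=\zeta$, which is (B3). By (4.3) and (4.4),

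$$
|\zeta^+-\tilde\zeta|\le2T^2\theta+3T^2\varepsilon+6dT^3\theta\le11\,dT^3\theta. \tag{4.5}
$$

The path $k$ visits every leaf with positive probability. By (S1), every value of $\tilde\zeta$ is therefore within $\varepsilon$ of the support of $\zeta$. Thus $\zeta^+$ lies at distance less than $\delta$ from this support, and $\zeta^+\in Z$ by (C5).

*Step 4: a reliable copy of every node.* If $p(n)$ is much smaller than $\pi(n)$, then the event $\{j_t=n\}$ may say little about the true data. We therefore single out a part of it.

For nodes of depth $t$, put $\beta(n)=\max\{\lambda a(n),\tau_t\}$, where $\tau_t\in(0,\min_n\pi(n)]$ is chosen below. Then $\beta(n)\le\pi(n)$. Let $g_t=1$ if $m_t=0$ and $U_t$ lies in the initial segment of $I(j_t)$ of length $\beta(j_t)$. Otherwise let $g_t=0$. Define

$$C(n)=\{j_t=n,\ g_1=\dots=g_t=1\}.$$

Step 1 gives $q(n)=(1-\theta)\beta(n)\in(0,\pi(n)]$. By (4.1), the sum of $q(n)$ over a set of siblings is at least

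$$(1-\theta)\lambda(1-\varepsilon)\ge1-3\theta\ge1-\delta/T.$$

We choose $\tau_1,\dots,\tau_T$ in this order. For $n$ of depth $t$, the event $A_{t-1}\cap C(n^-)$ does not depend on $\tau_t$. On this event $k_{t-1}=n^-$, so that $p(n)\ge a(n)$ and, by (S2), $p(n)>0$. As there are finitely many nodes, we can take $\tau_t$ so small that

$$
P\big(A_{t-1}\cap\{\lambda p(n)<\tau_t\}\mid C(n^-)\big)\le\varepsilon
$$

for all $n$ of depth $t$. By the last paragraph of Step 1,

$$
P(A_t\mid C(n))
=\mathrm E\left(\mathbf 1_{A_{t-1}}\frac{\min\{\beta(n),\lambda p(n)\}}{\beta(n)}\ \middle|\ C(n^-)\right)
\ge P(A_{t-1}\mid C(n^-))-\varepsilon .
$$

Induction yields $P(A_T\mid C(n))\ge1-T\varepsilon$ for every leaf $n$. Moreover, $|\zeta-\tilde\zeta|$ is at most $\varepsilon$ on $A_T$ and at most 1 elsewhere. Therefore

$$
\mathrm E\big(|\zeta-\tilde\zeta|\mid C(n)\big)\le(T+1)\varepsilon\le\delta\quad\text{for every leaf }n. \tag{4.6}
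$$

*Step 5: the filtration.* Let $\mathbb G$ be generated by $\ell_t=(j_t,m_t,\sigma_t,g_t)$. The triple $(m_t,\sigma_t,g_t)$ has at most $2d+2$ values, which gives the stated number of scenarios. The process $\zeta^+$ is $\mathbb G$-adapted. Since $\mathcal G_t\subset\mathcal H_t$, condition (B1) follows from (4.2).

We claim that the law of $\ell_t$ given $\mathcal H_{t-1}$ depends only on $j_{t-1}$. The mode has a fixed law, and given the mode, $U_t$ is uniform. The pair $(j_t,g_t)$ is a deterministic function of $(j_{t-1},m_t,U_t)$. If $m_t=0$, then $\sigma_t=0$. If $m_t=i\ge1$, then $U_t=V_t$, and the mean of $\sigma_t$ given $\mathcal H_{t-1}$, $m_t$ and $U_t$ equals $\mathrm E(\Delta_t[i]\mid\mathcal F_{t-1})/R=0$. So $\sigma_t$ is conditionally a fair sign, and the claim follows.

The claim implies property 1. It also shows that $\mathbb G$ is immersed in $\mathbb H$, so Lemma 3.2 gives (B2). Property 2 follows from (4.5) and

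$$
\mathrm E|\zeta^--\tilde\zeta|\le\mathrm E|\zeta-\tilde\zeta|\le\varepsilon+1-P(A_T)\le\varepsilon+T(\theta+\varepsilon)\le\delta .
$$

Finally, $g_s=1$ forces $m_s=\sigma_s=0$. Hence each $C(n)$ is an atom of $\mathcal G_t$, and (4.6) completes the proof of property 3. $\square$

## 5 A Posteriori Error Estimate

The following result is contained in Theorems 4.2 and 5.1 of [9], apart from our slightly more general filtrations and decision sets. We include a proof for completeness.

**Theorem 5.1.** *Assume (C1)–(C3). Every bounding tree satisfies $\inf\mathcal P^l\le\inf\mathcal P\le\inf\mathcal P^u$. If $x^u$ solves $\mathcal P^u$, then $\hat x=\mathrm E(x^u\mid\mathcal F_T)$ is feasible in $\mathcal P$ and costs at most $\inf\mathcal P^u$.*

*Proof.* Let $x$ be feasible in $\mathcal P^u$. By (B1), $\hat x=\mathrm E(x\mid\mathcal F_T)$ belongs to $X(\mathbb F)$. For bounded $\mathcal F_t$-measurable $y\ge0$, Jensen's inequality, (B3) and (B2) give

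$$
\mathrm E\big(y\cdot f_t(\hat x,\xi)\big)\le\mathrm E\big(y\cdot f_t(x,\xi^+)\big)
=\mathrm E\big(\mathrm E(y\mid\mathcal G_t)\cdot f_t(x,\xi^+)\big)\le0 .
$$

Thus $\hat x$ is feasible. Convexity in $x$ and concavity in $\eta$ yield $\mathrm E\,c(\hat x,\eta)\le\mathrm E\,c(x,\eta)\le\mathrm E\,c(x,\eta^-)$.

Next, let $x$ be feasible in $\mathcal P$. By (B2), $\check x=\mathrm E(x\mid\mathcal G_T)$ belongs to $X(\mathbb G)$. For $\mathcal G_t$-measurable $y\ge0$, Jensen's inequality and (B1) give

$$
\mathrm E\big(y\cdot f_t(\check x,\xi^-)\big)\le\mathrm E\big(y\cdot f_t(x,\xi)\big)
=\mathrm E\big(\mathrm E(y\mid\mathcal F_t)\cdot f_t(x,\xi)\big)\le0 .
$$

Thus $\check x$ is feasible in $\mathcal P^l$. Using (B3), we also have $\mathrm E\,c(\check x,\eta^+)\le\mathrm E\,c(x,\eta^+)\le\mathrm E\,c(x,\eta)$. $\square$

The difference $\inf\mathcal P^u-\inf\mathcal P^l$ therefore certifies the quality of $\hat x$. Computing it requires no knowledge of $B$, $\gamma$ or $\omega$.

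## 6 Convergence

The convergence proof rests on three lemmas. The first compares the original problem with the skeleton through an equivalent change of measure. The other two compare the skeleton with the upper and lower problems of Theorem 4.4, whose value functions we denote by $\varphi^u$ and $\varphi^l$.

**Lemma 6.1.** *For every $\varepsilon$-skeleton and $e_0=2\omega(T\varepsilon)$, we have $\varphi\preceq_{e_0}\varphi^s$ and $\varphi^s\preceq_{e_0}\varphi$.*

*Proof.* Define $\Lambda_t=\prod_{s=1}^t\pi(k_s)/p(k_s)$. By (S2), the $s$th factor has conditional expectation 1 given $\mathcal F_{s-1}$. By (4.1), each factor is at least $\lambda$. Hence $\Lambda_T$ is the density of a probability measure $Q$ equivalent to $P$. In particular, the two measures have the same set of policies. Under $Q$, the conditional probability that $k_t$ equals a given child $n$ of $k_{t-1}$, given $\mathcal F_{t-1}$, is $\pi(n)$. By Lemma 3.2, the problem with measure $Q$, filtration $\mathbb F$ and data $z(k_t)$ has value function $\varphi^s$.

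For $0\le t\le T$, the ratio $\Lambda_T/\Lambda_t$ has conditional mean 1 given $\mathcal F_t$ and is at least $\lambda^T\ge1-T\varepsilon$. Whenever $|h|\le B$, we thus obtain

$$
\big|\mathrm E_Q(h\mid\mathcal F_t)-\mathrm E(h\mid\mathcal F_t)\big|
\le2B\,\mathrm E\big(\max\{1-\Lambda_T/\Lambda_t,0\}\mid\mathcal F_t\big)\le2BT\varepsilon\quad\text{a.s.}
$$

By (S1), replacing the data changes $c$ and $f_t$ by at most $\omega(\varepsilon)$. For every policy, the expected cost and all constraint values in the two problems therefore differ by at most $\omega(\varepsilon)+2BT\varepsilon\le e_0$. $\square$

**Lemma 6.2.** *The bounding tree of Theorem 4.4 satisfies $\varphi^u\preceq_{\omega(\delta)}\varphi^s$.*

*Proof.* By property 1 and Lemma 3.2, the problem with filtration $\mathbb G$ and data $\tilde\zeta=(\tilde\eta,\tilde\xi)$ has value function $\varphi^s$. Fix a policy. By property 2, replacing $\tilde\xi$ with $\xi^+$ changes every constraint value by at most $\omega(\delta)$. Replacing $\tilde\eta$ with $\eta^-$ changes the expected cost by at most $\mathrm E\,\omega(|\eta^--\tilde\eta|)$. This is at most $\omega(\delta)$ because $\omega$ is concave and nondecreasing. $\square$

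**Lemma 6.3.** *The bounding tree of Theorem 4.4 satisfies $\varphi^s\preceq_{2\omega(\delta)}\varphi^l$.*

*Proof.* Let $x$ be feasible in the lower problem with right-hand side $r$. Define a skeleton policy $\tilde x$ by using, at each node $n$ of depth $t$, the value of $x_t$ on $C(n)$. These atoms are nested and have positive probability. Hence the decisions along every path of the skeleton form a point of $X$.

Fix a node $n$ of depth $t$. For a leaf $n'$ below $n$, let $\pi(n'|n)$ and $q(n'|n)$ be the products of $\pi$ and $q$ along the path from $n$ to $n'$, excluding $n$. By property 3,

$$
q(n'|n)\le\pi(n'|n),\qquad \sum_{n'}q(n'|n)\ge1-\delta .
$$

The constraint value of $x$ on $C(n)$ is an average that gives weight $q(n'|n)$ to the scenario $C(n')$. The constraint value of $\tilde x$ at $n$ is an average that gives at least this weight to $n'$. At $C(n')$ and $n'$ the decisions agree, and the data differ by at most $\delta$ by properties 2 and 3. The remaining weight in each average is at most $\delta$. The two averages thus differ by at most

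$$\omega(\delta)+2B\delta\le2\omega(\delta).$$

The same argument, applied to $c$ at the root, compares the expected costs. $\square$

We can now prove the main result.

**Theorem 6.4.** *Assume (C1)–(C3) and (C5), and let the interstage dependence of $\zeta$ be arbitrary. For every $\varepsilon>0$ with $\delta=12\,d\,T^3\sqrt\varepsilon\le\rho$, there is a bounding tree with at most $(2d+2)^TN(\varepsilon,T,d)$ scenarios, which does not depend on $c$, $f_t$ or $X$, such that*

$$
\varphi(e)-e\le\inf\mathcal P^l\le\inf\mathcal P\le\inf\mathcal P^u\le\varphi(-e)+e,
\qquad e=4\omega(\delta). \tag{6.1}
$$

*In particular, the following statements hold.*

1. *As $\varepsilon\to0$, we have $\inf\mathcal P^l\to\inf\mathcal P$, even if $\inf\mathcal P=+\infty$.*
2. *If (C4) holds and $e\le\gamma$, then*
$$
\inf\mathcal P^u-\inf\mathcal P^l\le8\Big(1+\frac{2B}{\gamma}\Big)\,\omega(\delta). \tag{6.2}
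$$
*Hence $\inf\mathcal P^u\to\inf\mathcal P$ as $\varepsilon\to0$. Moreover, $\mathcal P^u$ is solvable, and the policy $\hat x$ of Theorem 5.1 is feasible in $\mathcal P$ and suboptimal by at most the right-hand side of (6.2).*

*Proof.* Apply Theorem 4.4 to the skeleton from the first assertion of Lemma 4.2. Neither construction involves $c$, $f_t$ or $X$. The inner inequalities of (6.1) follow from Theorem 5.1. Since $T\varepsilon\le\delta$, Lemmas 6.1–6.3 give $\varphi\preceq_e\varphi^l$ and $\varphi^u\preceq_e\varphi$. Evaluating these relations at $r=0$ and $r=-e$, respectively, yields the outer inequalities.

Lemma 3.1 now implies statement 1. Under (C4), it also bounds the gap by $2e+4Be/\gamma$, which is (6.2). Problem $\mathcal P^u$ then has a nonempty compact feasible set and a continuous objective, so it is solvable. Theorem 5.1 gives the claim about $\hat x$. $\square$

The proof applies to any $\varepsilon$-skeleton. Suppose that (C4) holds as well and that $\omega$ is linear. For the processes in the second and third assertions of Lemma 4.2, a gap of at most $\kappa$ is then reached with $O(\kappa^{-2d'})$ and $O(\kappa^{-2d})$ scenarios, respectively. The former class includes nonlinear Lipschitz recursions driven by bounded independent innovations.

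**Remark 6.5.** If $c$ and $f_t$ are $L$-Lipschitz in the data, then (C5) can always be arranged. Extend them, componentwise, by

$$
\bar c(x,\eta')=\max_{\eta\in\Theta}\{c(x,\eta)-L|\eta-\eta'|\},\qquad
\bar f_t(x,\xi')=\min_{\xi\in\Xi}\{f_t(x,\xi)+L|\xi-\xi'|\}.
$$

These functions are continuous, $L$-Lipschitz in the data, and agree with the original ones on their domains. Partial minimization preserves joint convexity, so $\bar f_t$ is jointly convex. Likewise, $\bar c$ is concave in $\eta'$, and it is convex in $x$ as a maximum of convex functions. We may thus enlarge the state spaces and rescale, without changing $\mathcal P$.

**Remark 6.6.** In [9], the filtration of a tree is generated by its data. This can be achieved here at the price of an arbitrarily small increase of $e$ in (6.1). After adding dummy coordinates if necessary, assume that all $\Theta_t$ and $\Xi_t$ have positive dimension. Number the values of $\ell_t$ by distinct positive integers $\iota(\ell_t)$, and append an independent fair sign $s_t$ to $\ell_t$. This preserves (B1) and (B2) and, by Lemma 3.2, the value functions. Now add $\alpha s_t\iota(\ell_t)$ to one coordinate of $\eta_t^+$ and one of $\xi_t^+$, which preserves (B3). For all small $\alpha>0$, the data stay in $Z$ and distinct siblings receive distinct data, so both $\zeta^u$ and $\zeta^l$ generate the filtration. Costs and constraints change by amounts that vanish uniformly as $\alpha\to0$.

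If the function $\omega$ is known, the skeleton itself provides bounds for a larger class of problems.

**Theorem 6.7.** *Assume only (C0) and (C3). For any data process, any $\varepsilon$-skeleton and $e_0=2\omega(T\varepsilon)$,*

$$
\varphi^s(e_0)-e_0\le\inf\mathcal P\le\varphi^s(-e_0)+e_0 .
$$

*The lower bound converges to $\inf\mathcal P$ as $\varepsilon\to0$. If (C4) holds and $2e_0\le\gamma$, then the gap is at most $8(1+2B/\gamma)\,\omega(T\varepsilon)$. In that case, an optimal skeleton policy for the right-hand side $-e_0$, evaluated along $k$, is feasible in $\mathcal P$ and costs at most the upper bound.*

*Proof.* Lemma 6.1 gives the two inequalities. It also places both bounds between $\varphi(2e_0)-2e_0$ and $\varphi(-2e_0)+2e_0$. Convergence and the gap estimate follow from Lemma 3.1. The claim about the policy follows from the last paragraph of the proof of Lemma 6.1. $\square$

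For linear programs whose coefficients are affine in the data, $\omega$ can be read off from these coefficients and from bounds on $X$ and $Z$. Theorem 6.7 thus gives explicit bounds in the presence of random technology and recourse matrices.

## 7 Examples

Let $T=2$, and let $\mathbb F$ be generated by $\xi$. A forecast $\xi_1$ is uniform on $[0,1]$, and a demand $\xi_2\in\{0,1\}$ satisfies $P(\xi_2=1\mid\xi_1)=\xi_1$. We choose a reserve $x_1\in[0,2]$ of minimal expected size, subject to the integrated chance constraint

$$\mathrm E\big(\max\{\xi_2-x_1,0\}\mid\mathcal F_1\big)\le\tfrac14 .$$

The optimal reserve is $\max\{1-1/(4\xi_1),0\}$, and the optimal value is $(3-\ln4)/4$.

A bounding tree can be written down directly. Let $J\in\mathbb N$ and $h=1/J$. Round $\xi_1$ at random to a neighbouring multiple $\xi_1^+$ of $h$, so that $\mathrm E(\xi_1^+\mid\mathcal F_2)=\xi_1$. With probability $1/(1+2h)$, put $u=\xi_2$. Otherwise draw $u\in\{0,1\}$ with mean $\frac12+(\xi_1^+-\xi_1)/(2h)$. Set $\xi_2^+=(1+2h)u-h$. Then

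$$
P(u=1\mid\xi_1,\xi_1^+)=\frac{\xi_1^++h}{1+2h},\qquad \mathrm E(\xi_2^+\mid\mathcal F_2)=\xi_2 .
$$

Hence (B1)–(B3) hold for the filtration generated by $\xi^+$, if $\Xi_2$ contains $[-h,1+h]$. The upper bound is the trapezoidal sum on $[0,1]$, with mesh $h$, of

$$
s\mapsto\max\Big\{1+h-\frac{1+2h}{4(s+h)},\,0\Big\}.
$$

It converges to the optimal value as $J\to\infty$.

This tree occasionally reports the wrong demand, and it leaves the interval $[0,1]$. Both features are unavoidable, because *no finite filtration satisfying (B1) and (B2) can make $\xi_2$ measurable with respect to $\mathcal G_2$.* Suppose that one did. For bounded $\mathcal F_1$-measurable $y$ and $\mathcal G_1$-measurable $y'$, conditions (B1) and (B2) give, respectively,

$$
\mathrm E(yy'\xi_2)=\mathrm E(yy'\xi_1)
\qquad\text{and}\qquad
\mathrm E(yy'\xi_2)=\mathrm E\big(yy'\,\mathrm E(\xi_2\mid\mathcal G_1)\big).
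$$

So $\xi_1$ and $\mathrm E(\xi_2\mid\mathcal G_1)$ are both versions of $\mathrm E(\xi_2\mid\mathcal F_1\vee\mathcal G_1)$. This is impossible, since the second takes only finitely many values.

It follows that $\|\xi_2^+-\xi_2\|_\infty\ge1/2$ for every bounding tree. The $\mathcal L^\infty$-convergence assumed in [9] therefore cannot hold for this process. Furthermore, if $\Xi_2=[0,1]$, then (B3) forces $\xi_2^+=\xi_2$, and no bounding tree exists. Thus (C5) cannot simply be deleted from Theorem 6.4.

Strict feasibility cannot be deleted from the second statement of that theorem either. Let the first stage be deterministic, let $\xi_2$ be uniform on an interval, and take $f_1=\xi_2^2-\mathrm E\,\xi_2^2$ as the only constraint function. Then $\mathcal P$ is feasible. However, (B3) gives

$$\mathrm E(\xi_2^+)^2=\mathrm E\,\xi_2^2+\mathrm E(\xi_2^+-\xi_2)^2>\mathrm E\,\xi_2^2,$$

so every upper problem is infeasible.

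Finally, with random recourse matrices, no finite tree gives upper bounds for all problems by mere substitution of the data. Let $T=1$, let $\xi$ be uniform on an interval, and let a tree have the values $s_1,\dots,s_N$. Consider the linear program

$$
\text{minimize}\ \ \mathrm E\sum_{i=1}^Nw_i\quad\text{s.t.}\quad \pm\,y_i(\xi-s_i)\le w_i,\quad i=1,\dots,N,
$$

where $y$ ranges over the unit simplex and $w$ over a large box. This problem is strictly feasible. Its optimal value is $\mathrm E\min_i|\xi-s_i|>0$, whereas its value on the tree is zero. Some modification of the problem, such as the margins in Theorem 6.7, is therefore needed.

## 8 Conclusions

Bounding scenario trees do not require linear interstage dependence. Under the convexity and compactness conditions (C1)–(C3), they exist for every data process supported in the interior of its state space. For functions that are Lipschitz in the data, the support condition can be met by extension. The lower bounds always converge. Under strict feasibility, the upper bounds converge as well and yield feasible near-optimal policies, even with expected value constraints and without relatively complete recourse. When a modulus of continuity is known, explicit margins remove the support condition and all convexity requirements in the data.

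Some limitations remain. The data must be bounded, as (B3) itself implies. The construction presupposes that conditional probabilities and expectations of the data process can be evaluated. We have proved polynomial size only for the two classes in Lemma 4.2, and we do not claim that the exponents are optimal. For an arbitrary process the size estimate is a tower of exponentials, so that in full generality Theorem 6.4 is a quantitative existence result rather than a practical algorithm.
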